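# The Best Sliced $L^p$ Balance Attainable with $m$ of $n$ Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced $L^p$ distributional balancing measures covariate imbalance by averaging squared $L^p$ distances between projected distribution functions. We determine how small this imbalance can be when the weights use at most $m$ of $n$ sampled units. For a smooth covariate density in dimension $d\ge2$, the minimum is
$$m^{-1-2/\{d\min(p,2)\}}+m^{-1}n^{-1/d},$$
up to logarithmic factors, for every $p\in[1,\infty)$ and $m\le n$. The first term is geometric. For $p<2$, it lies below the classical half-space discrepancy rate, and it is attained by selecting units near a lattice drawn in perspective. The second term is a barrier created by random sampling, which no choice of units and weights can overcome. It applies even to the ordinary sliced Wasserstein distance. Consequently, the best imbalance with all units is $n^{-1-1/d+o(1)}$ for every $p$, whereas the number of units needed for imbalance $1/n$ depends on $p$ and has a phase transition at $p=2-2/d$.

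## 1 Introduction

Weighting methods adjust for confounding by replacing each treatment group with a pseudo-population whose covariates resemble those of the whole sample. Distributional balancing asks that entire covariate distributions agree (Wong and Chan, 2018; Huling and Mak, 2024). Zhang, Chen and Park (2026) recently proposed measuring this agreement by the sliced $L^p$ discrepancy $\rho_p$. They show that their ridge-penalised weights have imbalance $\mathcal O_p(n^{-1-\alpha})$, for a tuning exponent $0\le\alpha<1/(2d-1)$, and give conditions for efficient estimation of the average treatment effect. Neither this rate nor the limiting distribution involves $p$.

These guarantees do not say how much balance a sample can deliver, or how many units are needed to deliver it. The second issue arises whenever a design keeps only some units, as in cardinality matching (Zubizarreta et al., 2014). It also matters when balance is used as a diagnostic, because weights supported on $m$ units have effective sample size at most $m$. We therefore ask:

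> *How well can weights supported on $m$ of the $n$ units balance the covariates, and does the answer depend on $p$?*

Our answer has four parts.

(a) *Theory.* Theorem 1 gives the best attainable imbalance for all $m$ and $p$, up to logarithms. When the geometric term dominates and $(d,p)\ne(2,1)$, it gives the exact order.

(b) *A sampling barrier.* Theorem 2 gives a lower bound that holds simultaneously for all subsets of a random sample and all weights on them. The bound is polynomially stronger, for large $m$, than what holds for arbitrary point sets.

(c) *Construction.* We attain these bounds by matching the sample to projective images of sheared lattices. The propensity score need not be smooth.

(d) *Consequences.* Corollary 1 gives the number of units needed to reach any polynomial level of balance. It also shows that no weights reach $n^{-1-\alpha}$ with $\alpha>1/d$.

Section 2 sets up the problem and reviews earlier work. Section 3 describes the construction, Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A and B.

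## 2 Preliminary

### 2.1 Setup

Let $(X_i,A_i)$, $i=1,\dots,n$, be i.i.d., with covariates $X_i\in\mathcal X=[0,1]^d$, $d\ge2$, and treatments $A_i\in\{0,1\}$. Let $F$ be the law of $X$, $F_n$ its empirical measure, and $e_a(x)=P(A=a\mid X=x)$.

**Assumption 1 (Density and Overlap).** $F$ has a density $f$ that is bounded above and away from zero on $\mathcal X$, and $\eta\le e_1\le1-\eta$ for some $\eta>0$.

**Assumption 2 (Density Smoothness).** $f\in C^{2d+2}(\mathcal X)$.

Only the upper bounds use Assumption 2. For a signed measure $\Delta$, put $D_\Delta(\theta,t)=\Delta\{x:\theta^\top x\le t\}$. With $\sigma$ the uniform probability on $\mathbb S^{d-1}$, define
$$\rho_p(\nu,\mu)=\int\|D_{\nu-\mu}(\theta,\cdot)\|_{L^p}^2\,d\sigma(\theta),\qquad \mathrm{SW}(\nu,\mu)=\int\|D_{\nu-\mu}(\theta,\cdot)\|_{L^1}\,d\sigma(\theta).$$
The second quantity is the sliced 1-Wasserstein distance. For probability measures on $\mathcal X$, Hölder's inequality gives $\mathrm{SW}^2\lesssim\rho_p\lesssim\rho_{p'}$ whenever $p\le p'$.

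Fix an arm $a$. Let $\Omega_m$ be the set of probability vectors with at most $m$ nonzero entries, all in arm $a$, and let $F_w=\sum_iw_i\delta_{X_i}$. We study
$$\mathcal I_p(m)=\min_{w\in\Omega_m}\rho_p(F_w,F_n).$$

Write $\bar p=\min(p,2)$ and $x=(x',x_d)$. Let $\ell_m=\log(em)$ if $(d,p)=(2,1)$, and $\ell_m=1$ otherwise. The constants $c,C$, and those implicit in $\lesssim$, depend only on $d$, $p$ and the bounds in the assumptions.

### 2.2 Sparse Weights and Existing Results

For $p=2$, $\rho_2$ is both a multiple of the energy distance and a squared $L^2$ half-space discrepancy. Here the rate $m^{-1-1/d}$ is classical. Lower bounds go back to Alexander (1990), and upper bounds follow from stratified sampling (Beck and Chen, 1987). Subset selection for kernel discrepancies is studied by Hayakawa et al. (2022) and Dwivedi and Mackey (2024). We regard the case $p\ge2$ of Theorem 1 as an adaptation of this classical picture.

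Below $L^2$, the picture changes. Chen and Travaglini (2011) show that a regular grid approximates the uniform law on a cube with $\mathrm{SW}\lesssim(\log m)^d/m$. Grids also underlie a sharpness example of Niles-Weed and Shkrob (2026). Thus no lower bound of order $m^{-1/2-1/(2d)}$ for $\mathrm{SW}$ holds for general point sets. Nor is it obvious that random points should be worse than grids: with optimised weights, they are optimal for many Sobolev problems (Krieg and Sonnleitner, 2024).

Sharp comparisons of sliced and ordinary Wasserstein distances are due to Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026). The last is closest to our geometric term. Zighem uses a density oscillating along a fan of hyperplanes to defeat slicing, and his Remark 3.5 contains the case $p=1$ of our inequality (A.1). To our knowledge, none of these works gives either the sampling barrier or the joint rate in $(m,n)$ for $p<2$.

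## 3 Methodology

### 3.1 Perspective Lattices

A regular grid of mesh $1/M$ does poorly in $\rho_1$. In directions within $c/M$ of a coordinate axis, its projection has gaps of length about $1/M$. These directions have measure about $M^{1-d}$, so the squared average is at least of order $M^{-d-1}$.

The remedy is to turn families of parallel lattice hyperplanes into fans, so that a given direction is aligned with only a few members of each family. A projective map does this for all families but one, and a shear keeps the exceptional family out of the lattice. Let
$$\Phi(x)=\frac{(x',1)}{1+x_d},\qquad \Gamma y=(y',\,y_d-\varsigma^\top y'),\qquad \varsigma\in[0,1]^{d-1}.$$
For $z\in M^{-1}\Gamma\mathbb Z^d$ and $0<\epsilon\le1$, define
$$P_z^\epsilon=z+\epsilon M^{-1}\Gamma[-\tfrac12,\tfrac12)^d,\qquad G=\epsilon^{-d}\sum_z\mathbf 1_{P_z^\epsilon}.$$
We call $P_z^1$ a *cell* and $P^\epsilon_z$ its *core*. Multiplication by $G$ concentrates a density on the cores.

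To handle measures of nonzero total mass, we use the norm
$$\|\Delta\|_{(p)}^2=\int_{|\theta|\le1}\Big\{\int_{|t|\le2\sqrt d}|D_\Delta(\theta,t)|^p\,dt\Big\}^{2/p}d\theta .$$
For probability measures on $\mathcal X$, we have $\|\nu-\mu\|_{(p)}^2\asymp\rho_p(\nu,\mu)$.

**Lemma 1.** *Let $1\le p\le2$, $M\ge2$ and $0<\epsilon\le1$. Let $b$ be supported in $\Phi([\frac18,\frac78]^d)$, with $\|b\|_{C^{2d+2}}\le C$. For some shear $\varsigma$,*
$$\big\|\Phi^{-1}_\#\{(G-1)b\,dy\}\big\|_{(p)}\lesssim\ell_M\,M^{-d/2-1/p}.$$

The bound is uniform in $\epsilon$. We may therefore shrink the cores until each contains only a few sampled units.

### 3.2 Selection and Weighting

Put $\bar n=n/(C_*\log n)$ and assume $m\le\bar n$. The large constant $C_*$ and the small constant $c_*\le1$ below are fixed in Appendix B.

*Localisation.* Take the $d$-fold tensor product of a smooth Whitney partition of unity on $(0,1)$. This gives boxes $B\subset\mathcal X$ and functions $\chi_B\ge0$ that sum to one on $(0,1)^d$. After $B$ is rescaled to $\mathcal X$, the function $\chi_B$ is supported in $[\frac18,\frac78]^d$, with derivative bounds independent of $B$. There are $O(1)$ Whitney intervals of each dyadic length, so
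$$\sum_B|B|^s<\infty\quad\text{for every }s>0.\tag{1}$$

Fix a box $B$, of volume $v$. Let $T:\mathcal X\to B$ be the coordinatewise affine bijection, and let $\Psi=\Phi\circ T^{-1}$. The measure $\Psi_\#(\mathbf 1_BF)$ has density $vq$, where $q\asymp1$ and $\|q\|_{C^{2d+2}}\lesssim1$. Put $b=(\chi_B\circ\Psi^{-1})q$ and
$$M^d=\min(c_*mv^{1/4},\ \bar nv),\qquad \epsilon^d=\begin{cases}M^d/(\bar nv),&p<2,\\1,&p\ge2.\end{cases}\tag{2}$$
Choose the shear by Lemma 1 if $p<2$, and arbitrarily otherwise.

Discard $B$ if $M<M_0$. The constant $M_0\ge2$ is so large that, otherwise, every cell meeting the support of $b$ lies in $\Phi(\mathcal X)$. From now on, $z$ ranges over these $O(M^d)$ cells, and $Q_z=\Psi^{-1}(P_z^1)$.

*Selection.* Accept each unit with $A_i=a$ and $\Psi(X_i)\in P_z^\epsilon$ independently, with probability $\eta\inf q/\{e_a(X_i)q(\Psi(X_i))\}$. Let $Z_z$ be the covariate of the first accepted unit in this core. If there is none, declare a failure and draw $\Psi(Z_z)$ independently and uniformly from the core.

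*Weighting.* Set
$$\nu_B=\sum_zR_z\,vM^{-d}\,b(\Psi(Z_z))\,\delta_{Z_z},\qquad R_z=\frac{F_n(Q_z)}{F(Q_z)}.\tag{3}$$
Finally, sum over the retained boxes and normalise. The factors $R_z$ let the weights follow the sampling fluctuations of $F_n$, which is necessary for imbalance below $1/n$.

The construction uses $f$ and $e_a$. Its purpose is to bound $\mathcal I_p(m)$, which depends on the observed $(X_i,A_i)$ alone.

## 4 Theory

### 4.1 The Best Attainable Balance

Let $m_0=\lfloor c_0n/\log n\rfloor$, for a sufficiently small constant $c_0>0$.

**Theorem 1.** *Fix $p\in[1,\infty)$ and suppose Assumption 1 holds.*

*(a) With probability tending to one, simultaneously for all $1\le m\le n$,*
$$\mathcal I_p(m)\gtrsim m^{-1-2/(\bar pd)}\,\mathbf 1(m\le m_0)+m^{-1}n^{-1/d}(\log n)^{-3-1/d}.$$

*(b) If Assumption 2 also holds, then for every deterministic sequence $1\le m\le m_0$,*
$$\mathcal I_p(m)=\mathcal O_p\big\{\ell_m^2\,m^{-1-2/(\bar pd)}+m^{-1}(\log n/n)^{1/d}\big\}.$$

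For $m>m_0$, monotonicity gives $\mathcal I_p(m)=\mathcal O_p\{(\log n/n)^{1+1/d}\}$. Hence, for all $m\le n$, the order of $\mathcal I_p(m)$ is
$$m^{-1-2/(\bar pd)}+m^{-1}n^{-1/d},\tag{4}$$
within a factor $(\log n)^4$ in either direction. If $m\le c_0(n/\log n)^{\bar p/2}$ and $(d,p)\ne(2,1)$, the exact order is $m^{-1-2/(\bar pd)}$.

The two terms in (4) cross at $m=n^{\bar p/2}$. Below this point, the sample is dense enough to imitate a perspective lattice. Above it, the displacements of the selected units from the lattice, of order $n^{-1/d}$, dominate. One might hope to make these displacements cancel, since there are exponentially many subsets and the weights are free. The next result rules this out.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\mu$ be either $F_n$ or $F$. With probability tending to one, simultaneously for all $1\le m\le n$ and $w\in\Omega_m$,*
$$\mathrm{SW}(F_w,\mu)\gtrsim\min\Big\{\frac{r}{\log^3n},\ \Big(\frac{r}{m\log^3n}\Big)^{1/2}\Big\},\qquad r\asymp(n\log n)^{-1/d}.$$

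In particular, optimally weighted random points have sliced Wasserstein error at least $n^{-1/2-1/(2d)-o(1)}$. For the uniform law, this is polynomially worse than the grid rate $n^{-1+o(1)}$.

The proof is a compression argument. If $\mathrm{SW}(F_w,\mu)$ is very small, then a few hyperplanes describe a set of tiny volume containing many units. A random sample admits no such description. The hyperplanes are chosen by Maurey's empirical method (Pisier, 1981), as in Rudelson and Vershynin (2008), and the counting is in the spirit of the container method (Balogh et al., 2015). The additional ingredient is a transport estimate, (A.3), that controls the sampling variance at the selected units.

### 4.2 Implications for Weighting

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $m^*$ be the least $m$ with $\mathcal I_p(m)\le n^{-1-\alpha}$. If $0\le\alpha<1/d$, then*
$$\frac{\log m^*}{\log n}\xrightarrow{p}\max\Big\{\frac{(1+\alpha)\bar pd}{\bar pd+2},\ 1+\alpha-\frac1d\Big\}.$$
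*If $\alpha>1/d$, then with probability tending to one no such $m$ exists.*

At the parametric level $\alpha=0$, the limiting exponent is
$$\begin{cases}1-1/d,&1\le p\le2-2/d,\\ pd/(pd+2),&2-2/d\le p\le2,\\ d/(d+1),&p\ge2.\end{cases}$$
In the plane, for example, $p=1$ requires $n^{1/2+o(1)}$ units and $p=2$ requires $n^{2/3+o(1)}$.

The corollary also shows that the balance guarantee of Zhang et al. (2026) cannot be extended beyond $\alpha=1/d$ by any tuning or any other weights. On the other hand, every level $n^{-1-\alpha}$ with $\alpha<1/d$ can be reached with a polynomially small fraction of the sample. If the conditional outcome variances are bounded below, such weights give an estimator with conditional variance at least of order $1/m^*\gg1/n$. Balance at these levels therefore does not by itself certify $\sqrt n$-consistency.

**Remark 1 (Three-way Balance).** The criterion of Zhang et al. (2026) compares each arm with $F_n$ and the two arms with each other. Since $\sqrt{\rho_p}$ is a metric, the third term is at most twice the sum of the first two. Theorem 1 and Corollary 1 therefore hold for that criterion, with $m$ units per arm.

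## 5 Discussion

The index $p$ does not affect the exponent of the best balance available from a whole random sample. It does affect the best balance available from a selected subset, and the transition is governed by the spacing of the sample.

Several limitations remain. The logarithmic factors in the sampling term do not match, and a logarithmic gap remains in the geometric term when $(d,p)=(2,1)$. We give no efficient algorithm for the minimiser over $\Omega_m$. Our lower bounds concern $\rho_p$ itself, not its approximation by finitely many directions. Finally, the construction uses unequal weights to compensate for the Jacobian of $\Phi$, and we do not know whether equal weights can attain (4) when $p<2$.

## Appendix A: Lower Bounds

We use the convention $\widehat\Delta(\xi)=\int e^{-2\pi i\xi^\top x}d\Delta(x)$. Fix a smooth radial probability density $\phi$ supported in the unit ball, and write $\phi_h=h^{-d}\phi(\cdot/h)$. Let $r=\{c_1/(n\log n)\}^{1/d}$. The small constant $c_1$ is chosen at the end of Section A.3, and the constants preceding that choice do not depend on it. Throughout, $n$ is large.

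### A.1 Three Events

The following events have probability tending to one.

**(E1)** Every ball of radius $s$ has $F_n$-mass at most $C(s^d+\log n/n)$. Every slab of width $s$ has $F_n$-mass at most $C(s+\log n/n)$.

This follows from the Vapnik–Chervonenkis relative deviation inequality, which gives $F_n(S)\le2F(S)+C\log n/n$ uniformly over a fixed VC class (Boucheron et al., 2005, Section 5.1).

**(E2)** At least $\eta n/2$ units of arm $1-a$ have no other unit within distance $2r$.

Indeed, the expected fraction of units with such a neighbour is $O(nr^d)=o(1)$.

**(E3)** Let $\mathfrak C_k$, $1\le k\le n$, be the deterministic families defined in Step 4 below, each containing at most $n^{Ck}$ sets. Every $S\in\mathfrak C_k$ satisfies $nF_n(S)\le2nF(S)+C'k\log n$.

This follows from a union bound, since a binomial variable $N$ satisfies $P(N\ge2EN+t)\le e^{-t}$.

The rest of this appendix is deterministic on these events, apart from an auxiliary randomisation in Step 3.

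### A.2 The Geometric Bound

**Lemma 2.** *If $m\le m_0$, then $\mathcal I_p(m)\gtrsim m^{-1-2/(\bar pd)}$.*

*Proof.* By monotonicity in $p$, we may assume $p\le2$. Let $w\in\Omega_m$ and $\Delta=F_w-F_n$. Apply Plancherel's identity in polar coordinates, followed by the Hölder and Hausdorff–Young inequalities in $s$:
$$\begin{aligned}\|\phi_h*\Delta\|_2^2&=C\iint|s|^{d+1}|\widehat\phi(hs\theta)|^2\,\big|\widehat{D_\Delta(\theta,\cdot)}(s)\big|^2\,ds\,d\sigma\\&\lesssim\big\||s|^{d+1}|\widehat\phi(hse_1)|^2\big\|_{L^{p/(2-p)}}\,\rho_p(F_w,F_n)\lesssim h^{-d-2/p}\rho_p(F_w,F_n).\end{aligned}\tag{A.1}$$

Take $h^d=c'/m$. Since the weights are nonnegative,
$$\|\phi_h*F_w\|_2^2\ge h^{-d}\|\phi\|_2^2\sum_iw_i^2\ge\|\phi\|_2^2/c'.$$
By (E1), $\|\phi_h*F_n\|_2^2\le\|\phi_h*F_n\|_\infty\le C(1+c_0/c')$. For small $c'$ and $c_0\le c'$, we obtain $\|\phi_h*\Delta\|_2\ge1$. Now apply (A.1). ∎

### A.3 Proof of Theorem 2

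Write $\nu=F_w$, $\Delta=\nu-\mu$ and $\mathcal D=\mathrm{SW}(\nu,\mu)$. Let $g=(\phi*\phi)/(\phi*\phi)(0)$. Then $0\le g\le g(0)=1$, and $g$ vanishes outside the ball of radius $2$. Let $\varphi$ be the one-dimensional marginal of $\phi$, and define
$$h(x)=\int g\Big(\frac{x-y}r\Big)d\Delta(y),\qquad u(\theta,t)=\int\varphi\Big(\frac{t-\theta^\top y}r\Big)d\Delta(y).$$

Fourier inversion in polar coordinates gives $g(x)=\int(\psi*\varphi)(\theta^\top x)\,d\sigma$, where $\widehat\psi(s)=C|s|^{d-1}\widehat\phi(se_1)$. The function $\psi$ is real and Lipschitz. Also $|\psi(t)|\lesssim(1+|t|)^{-1}$, because $\widehat\psi$ and its derivative are integrable. Therefore
$$h(x)=\frac1r\iint\psi\Big(\frac{\theta^\top x-t}r\Big)u(\theta,t)\,dt\,d\sigma.\tag{A.2}$$
Integration by parts gives $\|u(\theta,\cdot)\|_1\lesssim\|D_\Delta(\theta,\cdot)\|_1$. Hence $U:=\iint|u|\,dt\,d\sigma\lesssim\mathcal D$.

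**Step 1: A variance bound.** Put $V(x)=\iint\psi^2\{(\theta^\top x-t)/r\}\,|u(\theta,t)|\,dt\,d\sigma$. We claim that
$$\int V\,d(\nu+\mu)\lesssim r\mathcal D.\tag{A.3}$$

Fix $\theta$. Let $\nu_j$ be the mass that $\theta_\#\nu$ gives to $I_j=(jr,(j+1)r]$. By (E1), or by the density bound if $\mu=F$, the measure $\theta_\#\mu$ gives mass at most $C_1s$ to any interval of length $s\ge r$.

Consider an optimal coupling of the two projected measures, whose cost is $\|D_\Delta(\theta,\cdot)\|_1$. At most $C_1(r+2s)$ of the mass in $I_j$ moves a distance $s$ or less. That mass therefore contributes a cost of at least
$$\int_0^\infty(\nu_j-C_1r-2C_1s)_+\,ds=\frac{(\nu_j-C_1r)_+^2}{4C_1}.$$
With $x_j=(\nu_j-2C_1r)_+$, it follows that
$$\sum_j(x_j^2+rx_j)\lesssim\|D_\Delta(\theta,\cdot)\|_1.$$
By Young's inequality, the same bound holds for $\tilde x_j=\sum_l(1+|l|)^{-2}x_{j+l}$.

For $t\in I_j$, both $|u(\theta,t)|$ and $\int\psi^2\{(\theta^\top x-t)/r\}\,d(\nu+\mu)(x)$ are $O(r+\tilde x_j)$. The integral of their product over $t$ is thus at most a constant times
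$$r\|u(\theta,\cdot)\|_1+r\sum_j(r+\tilde x_j)\tilde x_j\lesssim r\|D_\Delta(\theta,\cdot)\|_1.$$
Integrating over $\theta$ proves (A.3).

**Step 2: A set of detectable units.** We find a set $\mathcal S$ of units, a level $\tau>0$ and a sign $s_0$ such that
$$s_0h(X_i)\ge\tau\quad\text{and}\quad V(X_i)\lesssim r\mathcal D\qquad(i\in\mathcal S),\tag{A.4}$$
$$\tau|\mathcal S|\gtrsim\frac1{\log n},\qquad\tau^2|\mathcal S|\gtrsim\frac1{m\log n}.\tag{A.5}$$

First suppose that $\mu=F$, or that $m\le c_2n/\log n$ for a small constant $c_2$. Then every ball of radius $2r$ has $\mu$-mass at most $1/(4m)$. Units with $w_i\ge1/(2m)$ therefore satisfy $h(X_i)\ge w_i/2$, and they carry total weight at least $1/2$.

By (A.3) and Markov's inequality, those among them with $V(X_i)\le Cr\mathcal D$ carry weight at least $1/4$. Split these units into $O(\log n)$ dyadic classes $2\tau\le w_i<4\tau$, with $\tau\ge1/(4m)$. The class of largest total weight satisfies (A.4) and (A.5), with $s_0=1$.

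Otherwise, $\mu=F_n$ and $m>c_2n/\log n$. The isolated units in (E2) satisfy $h(X_i)=-1/n$. By (A.3), at least $\eta n/4$ of them have $V(X_i)\le Cr\mathcal D$. Take these units, with $\tau=1/n$ and $s_0=-1$.

**Step 3: A short description of $\mathcal S$.** By (A.2) and (A.4), $U>0$. Draw $(\theta_j,t_j)$ independently from the density $|u|/U$, and put
$$Y_j(x)=\varepsilon_j\,\psi\Big(\frac{\theta_j^\top x-t_j}r\Big),\qquad\varepsilon_j=s_0\operatorname{sign}u(\theta_j,t_j).$$
Under this auxiliary randomisation,
$$EY_j(x)=s_0rh(x)/U,\qquad EY_j(x)^2=V(x)/U.$$

Let $\beta=c_3\min(1,\tau/\mathcal D)$. Choose the constant $c_3$ so small that $c_3\|\psi\|_\infty\le1/2$ and $\beta V(X_i)\le r\tau/4$ for $i\in\mathcal S$. Define
$$\gamma=\frac{\beta r\tau}U,\qquad k=\Big\lceil\frac{16\log n}\gamma\Big\rceil,\qquad\Lambda(x)=\sum_{j=1}^k\log\{1+\beta Y_j(x)\}.$$
For $i\in\mathcal S$, we have $\gamma\le\beta EY_j(X_i)\le1/2$. Hence $16\log n\le k\gamma\le17\log n$.

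Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, every $i\in\mathcal S$ satisfies
$$Ee^{-\Lambda(X_i)}\le e^{-k\gamma/2}\le n^{-8}.$$
Thus, with probability at least $1-n^{-2}$, we have $\Lambda(X_i)\ge5\log n$ for all $i\in\mathcal S$.

If instead $s_0h(x)\le\tau/17$, then $Ee^{\Lambda(x)}\le e^{k\gamma/17}\le n$, so $P\{\Lambda(x)\ge3\log n\}\le n^{-2}$. The remaining points $x$ satisfy
$$F\{|h|>\tau/17\}\lesssim\|h\|_1/\tau\lesssim r^d/\tau.$$
By Fubini's theorem and Markov's inequality, some realisation therefore satisfies
$$\min_{i\in\mathcal S}\Lambda(X_i)\ge5\log n,\qquad F\{\Lambda\ge3\log n\}\le Cr^d/\tau+2n^{-2}.\tag{A.6}$$

**Step 4: Counting descriptions.** Suppose $k\le n$. Round $\theta_j$, $t_j$ and $\beta$ to fixed $n^{-4}$-nets of $\mathbb S^{d-1}$, $[-2\sqrt d,2\sqrt d]$ and $[0,c_3]$, respectively. The resulting function $\tilde\Lambda$ differs from $\Lambda$ on $\mathcal X$ by at most $Ckn^{-4}/r\le1$.

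Let $\mathfrak C_k$ consist of all sets $\{x\in\mathcal X:\tilde\Lambda(x)\ge4\log n\}$ obtained from net points and signs. This family is deterministic and has at most $n^{Ck}$ members. Our particular set contains every $X_i$ with $i\in\mathcal S$, and it lies in $\{\Lambda\ge3\log n\}$. By (E3) and (A.6),
$$|\mathcal S|\le Cnr^d/\tau+Ck\log n.$$
This inequality is trivial if $k>n$.

Since $nr^d=c_1/\log n$, (A.5) lets us choose $c_1$ so that the first term is at most $|\mathcal S|/2$. Hence
$$|\mathcal S|\lesssim k\log n\lesssim\frac{\log^2n}{r\tau}\,\mathcal D\max(1,\mathcal D/\tau).$$
It follows that either $\mathcal D\gtrsim r\tau|\mathcal S|/\log^2n$ or $\mathcal D^2\gtrsim r\tau^2|\mathcal S|/\log^2n$. Applying (A.5) completes the proof. ∎

### A.4 Proof of Theorem 1(a)

The first term is given by Lemma 2. For the second, suppose first that $m\ge r^{-1}\log^3n$. Then Theorem 2 gives
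$$\rho_p\gtrsim\mathrm{SW}^2\gtrsim\frac r{m\log^3n}.$$
If $m<r^{-1}\log^3n$, then $m\le m_0$ because $d\ge2$. Lemma 2 now gives $\mathcal I_p(m)\gtrsim m^{-2}\ge r/(m\log^3n)$. ∎

## Appendix B: Upper Bounds

### B.1 Properties of the Norm

For a signed measure $\Delta$ on $\mathcal X$, homogeneity in $\theta$ gives
$$\|\Delta\|_{(p)}^2\asymp|\Delta(\mathcal X)|^2+\int\|D_\Delta(\theta,\cdot)\|^2_{L^p[-\sqrt d,\sqrt d]}\,d\sigma.\tag{B.1}$$
The same holds if the definition is restricted to $1/2\le|\theta|\le1$. Also, $\|\Delta\|_{(p)}\lesssim|\Delta|(\mathcal X)$.

If $Tx=x_0+T_0x$ maps $\mathcal X$ coordinatewise onto a sub-box of volume $v$, then
$$\|T_\#\Delta\|_{(p)}\lesssim v^{-1/2}\|\Delta\|_{(p)}.\tag{B.2}$$
Indeed, $D_{T_\#\Delta}(\theta,t)=D_\Delta(T_0\theta,t-\theta^\top x_0)$. The substitution $\theta\mapsto T_0\theta$ maps the unit ball into itself with Jacobian $v$. The shift in $t$ adds at most a multiple of $|\Delta(\mathcal X)|$ to the inner norm.

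### B.2 Proof of Lemma 1

Take $\varsigma$ uniform on $[0,1]^{d-1}$. It suffices to prove the bound in expectation. Write $\Delta=(G-1)b\,dy$.

The dual lattice consists of the $M$-separated points $\xi_k=M(k'+k_d\varsigma,k_d)$, $k\in\mathbb Z^d$. The function $G$ has mean one and Fourier coefficients bounded by one. Consequently,
$$|\widehat\Delta(\xi)|+|\nabla\widehat\Delta(\xi)|\lesssim W(\xi):=\sum_{k\ne0}(1+|\xi-\xi_k|)^{-2d-2}.$$
Separation and periodicity give, for $K\ge1/2$,
$$W\lesssim1,\qquad\sup_{|\xi|\le M/2}W\lesssim M^{-2d-2},\qquad\int_{|\xi|\le2MK}W\lesssim K^d.\tag{B.3}$$

**Step 1: Change of coordinates.** Under $y=\Phi(x)$, the half-space $\theta^\top x\le t$ becomes $\omega^\top y\le u$, where
$$\omega'=\theta',\qquad\omega_d=-t-\theta_d,\qquad u=-\theta_d.$$
The inner integral over $t$ thus becomes an integral over $\omega_d$, a component of the *normal vector*. This exchange is the source of the gain.

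Put $H(\omega,u)=\Delta\{\omega^\top y\le u\}$, and restrict to $1/2\le|\theta|\le1$. Then $|u|\le1$ and $|\omega|\le C$. If $|\omega|<c$ for a small constant $c$, then $|u|\ge1/4$ and the hyperplane misses the support of $b$. In that case, $|H|\le|\widehat\Delta(0)|\lesssim M^{-2d-2}$. It therefore suffices to bound
$$N_p(H)=\Big[\int_{|u|\le1}\int\Big\{\int|H|^p\,\mathbf 1(c\le|\omega|\le C)\,d\omega_d\Big\}^{2/p}d\omega'\,du\Big]^{1/2}.$$

By Fourier inversion,
$$H(\omega,u)=\tfrac12\widehat\Delta(0)+\mathrm{p.v.}\!\int\frac{\widehat\Delta(s\omega)e^{2\pi isu}}{2\pi is}\,ds.$$
Pairing $s$ with $-s$ and using (B.3), the constant term and the range $|s\omega|<M/2$ contribute $O(M^{-2d-2}\log M)$. For $K=\frac12,1,2,\dots$, let $H_K$ be the contribution of $MK\le|s\omega|<2MK$. On this range, $|s|\asymp MK$.

**Step 2: The $L^2$ bound.** Plancherel's identity in $u$, the substitution $\xi=s\omega$, and (B.3) give
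$$N_2(H_K)^2\lesssim(MK)^{-d-1}\int_{|\xi|\le2MK}W^2\lesssim M^{-d-1}K^{-1}.\tag{B.4}$$
In particular, $\sum_{K>M}N_p(H_K)\lesssim M^{-d/2-1}$. From now on, assume $K\le M$.

**Step 3: The $L^1$ bound.** On $\mathbb R^{d-1}$, define
$$\kappa=(1+|\cdot|)^{-2d},\qquad\Pi=\sum_{k'}\kappa(\cdot-Mk'),\qquad\Pi_0=\Pi-\kappa,\qquad\Pi_j=\Pi(\cdot-Mj\varsigma)\quad(j\ne0).$$
Then $W(\xi)\le\sum_j(1+|\xi_d-Mj|)^{-2}\Pi_j(\xi')$. Taking absolute values in $H_K$ and substituting $\xi_d=s\omega_d$, we obtain
$$N_1(H_K)\lesssim(MK)^{-2}\sum_j\pi_j\|L_j\|_2,\qquad L_j(\omega')=\int_{|s|\le CMK}\Pi_j(s\omega')\,ds.\tag{B.5}$$
Here the norm is taken over $|\omega'|\le C$. The coefficients $\pi_j=\int_{|\xi_d|\le2MK}(1+|\xi_d-Mj|)^{-2}d\xi_d$ satisfy $\pi_j\le2$ and $\sum_j\pi_j\lesssim K$.

We use three elementary facts.

- The integral of $\Pi$ over a period cell is $O(1)$.
- The integral of $\Pi$ along a segment of length $l$ is $O(1+l/M)$.
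- $\Pi_0\lesssim M^{-2d}$ on $|\xi'|\le M/2$.

The first and third imply
$$\int_{|\omega'|\le C}\Pi_0(s\omega')\,d\omega'\lesssim M^{1-d}\quad\text{for every }s.\tag{B.6}$$

*The term $j=0$.* If $CMK|\omega'|\le M/2$, the third fact gives $L_0\lesssim K$. Otherwise, the second gives $L_0\lesssim K+1/|\omega'|\lesssim K$. By (B.6), $\|L_0\|_1\lesssim KM^{2-d}$. Hence $\|L_0\|_2\lesssim KM^{1-d/2}$.

*The terms $j\ne0$, for $d\ge3$.* The shift $Mj\varsigma$ is uniform modulo $M\mathbb Z^{d-1}$. Since $\kappa*\kappa\lesssim\kappa$,
$$E\{\Pi_j(\xi')\Pi_j(\zeta')\}\lesssim M^{1-d}\,\Pi(\xi'-\zeta').$$
Write $\Pi=\kappa+\Pi_0$ and apply (B.6):
$$E\|L_j\|_2^2\lesssim M^{1-d}\cdot MK\int_{|s|\le2CMK}\{(1+|s|)^{1-d}+M^{1-d}\}\,ds\lesssim KM^{2-d}.$$
The last inequality uses $d\ge3$ and $K\le M$.

*The terms $j\ne0$, for $d=2$.* The distance $\delta=\operatorname{dist}(Mj\varsigma,M\mathbb Z)$ is uniform on $[0,M/2]$. Where $CMK|\omega'|\le\delta/2$, we have $L_j\lesssim MK(1+\delta)^{-4}$. Elsewhere, $L_j\lesssim K+1/|\omega'|$. Thus $\|L_j\|_2^2\lesssim K^2+MK/\delta$. Since $E(M/\delta)^{1/2}\lesssim1$, it follows that $E\|L_j\|_2\lesssim K$.

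Substituting these bounds into (B.5) yields
$$EN_1(H_K)\lesssim\begin{cases}M^{-d/2-1}K^{-1/2},&d\ge3,\\M^{-2},&d=2.\end{cases}$$

**Step 4: Interpolation.** Hölder's inequality gives $N_p\le N_1^{2/p-1}N_2^{2-2/p}$. By (B.4) and Jensen's inequality,
$$EN_p(H_K)\lesssim M^{-d/2-1/p}\times\begin{cases}K^{-1/2},&d\ge3,\\K^{-(1-1/p)},&d=2.\end{cases}$$
The sum over dyadic $K\le M$ is geometric unless $(d,p)=(2,1)$, when it costs a factor $\log M$. ∎

### B.3 Proof of Theorem 1(b)

Take $c_0\le1/C_*$, so that $m\le\bar n$, and use the construction of Section 3.2.

**Step 1: Feasibility.** By (1) and (2), the number of atoms is at most $Cc_*m\sum_B|B|^{1/4}$. This is at most $m$ for small $c_*$.

A given unit is accepted in a given core with probability at least $cv\epsilon^dM^{-d}\ge c/\bar n$. For large $C_*$, the probability of any failure is therefore at most $m\exp(-cn/\bar n)\le1/n$. Outside this event, every atom is a unit of arm $a$.

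Fix a retained box. The acceptance probability cancels the density of arm $a$, so each accepted $\Psi(X_i)$ is uniform on its core. Condition on which set $Q_z$, if any, contains each unit. The $R_z$ are then fixed, while the $\Psi(Z_z)$ are independent and uniform on their cores. The auxiliary draws made upon failure ensure that this statement is exact. We will not need independence between different boxes.

**Step 2: Decomposition.** Let $\bar\nu_z=E\{vM^{-d}b(\Psi(Z_z))\delta_{Z_z}\}$. Write $\nu_B-\chi_BF_n=E_1+E_2+E_3$, where
$$E_1=\sum_z\bar\nu_z-\chi_BF,\qquad E_2=\nu_B-\sum_zR_z\bar\nu_z,\qquad E_3=\frac1n\sum_{i=1}^n\{\zeta(X_i)-E\zeta(X)\}.$$
Here $\zeta(x)=\bar\nu_z/F(Q_z)-\chi_B(x)\delta_x$ for $x\in Q_z$, and $\zeta(x)=0$ outside these sets.

We use four observations.

- $M^d\gtrsim mv$, by (2) and $m\le\bar n$.
- $nF(Q_z)\gtrsim1$, so every fixed moment of $R_z$ is bounded.
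- $\Psi^{-1}$ is Lipschitz, uniformly in $B$.
- A hyperplane meets $O(M^{d-1})$ of the sets $Q_z$, since $\Psi$ maps hyperplanes to hyperplanes.

*The bias $E_1$.* We have $E_1=v\,T_\#\Phi^{-1}_\#\{(G-1)b\,dy\}$, which vanishes if $\epsilon=1$. Otherwise, $p<2$ and $M^d=c_*mv^{1/4}$. By Lemma 1 and (B.2),
$$\|E_1\|_{(p)}\lesssim v^{1/2}\ell_m(mv^{1/4})^{-1/2-1/(pd)}\le v^{1/4}\ell_m\,m^{-1/2-1/(pd)}.\tag{B.7}$$

*The displacement error $E_2$.* Conditionally, $E_2$ is a sum of independent centred terms. Evaluate the $z$th term on a half-space. It is $O(R_zvM^{-d})$ if the boundary meets $\Psi^{-1}(P_z^\epsilon)$. Otherwise, it is $O(R_zvM^{-d}\epsilon/M)$, because $b$ is Lipschitz.

Suppose $p<2$. For each $\theta$, the boundary meets a given set $\Psi^{-1}(P_z^\epsilon)$ only for $t$ in an interval of length $O(\epsilon/M)$. Moreover, $\epsilon/M=(\bar nv)^{-1/d}$. Adding variances gives
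$$E\|E_2\|_{(p)}^2\lesssim E\|E_2\|_{(2)}^2\lesssim v^2M^{-d}(\bar nv)^{-1/d}\lesssim v^{1-1/d}m^{-1}\bar n^{-1/d}.\tag{B.8}$$

Suppose $p\ge2$. The Marcinkiewicz–Zygmund and Minkowski inequalities give, for every half-space $S$,
$$\{E|E_2(S)|^p\}^{2/p}\lesssim v^2M^{-2d}(M^{d-1}+M^dM^{-2})\lesssim v^2M^{-d-1}.$$
By Jensen's inequality,
$$E\|E_2\|_{(p)}^2\lesssim v^{1-1/d}m^{-1-1/d}.\tag{B.9}$$

*The tracking error $E_3$.* The measure $\bar\nu_z$ is carried by $Q_z$. Since $b$ and $q$ are Lipschitz and $q\asymp1$,
$$\bar\nu_z(Q_z)/F(Q_z)=\chi_B(x)+O(1/M)\qquad(x\in Q_z).$$
For a half-space $S$, the value $\zeta(x)(S)$ is therefore $O(1)$ on the sets $Q_z$ met by its boundary, and $O(1/M)$ on the others. The former have total $F$-mass $O(v/M)$. Hence $E|\zeta(X)(S)|^s\lesssim v/M$ for every fixed $s\ge2$.

Since $nv/M\ge1$, Rosenthal's inequality with exponent $\max(p,2)$ gives
$$E\|E_3\|_{(p)}^2\lesssim\frac v{nM}\lesssim v^{1-1/d}n^{-1}m^{-1/d}\le v^{1-1/d}m^{-1}n^{-1/d}.\tag{B.10}$$

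**Step 3: Summation and normalisation.** A discarded box satisfies $v\lesssim m^{-4}$ or $v\lesssim1/\bar n$, and $E\|\chi_BF_n\|_{(p)}\lesssim v$. By (1), the discarded boxes contribute $O(m^{-3}+\bar n^{-3/4})$ in total. Since $d\ge2$ and $m\le\bar n$, we have $\bar n^{-3/4}\le m^{-1/2}\bar n^{-1/(2d)}$.

Let $\nu=\sum_B\nu_B$. Take square roots in (B.8)–(B.10) and combine them with (B.7). Each bound carries a positive power of $v$, so (1) gives
$$E\|\nu-F_n\|_{(p)}\lesssim\ell_m\,m^{-1/2-1/(\bar pd)}+m^{-1/2}\bar n^{-1/(2d)}.$$

By (B.1), $|\nu(\mathcal X)-1|\lesssim\|\nu-F_n\|_{(p)}$. Normalising $\nu$ therefore increases the error by at most a constant factor. If $\nu=0$, any single unit of arm $a$ achieves the same bound. Markov's inequality and Step 1 complete the proof. ∎

### B.4 Proof of Corollary 1

Suppose $\alpha<1/d$, and let $s\in(0,1)$ be the stated maximum. For fixed small $\delta>0$, Theorem 1 gives
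$$\mathcal I_p(\lceil n^{s+\delta}\rceil)<n^{-1-\alpha}<\mathcal I_p(\lfloor n^{s-\delta}\rfloor)$$
with probability tending to one. The first claim follows because $\mathcal I_p$ is nonincreasing. The second is Theorem 1(a) with $m=n$. ∎
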